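\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{rems}[theor]{Remarks}

\title{The Least Distortion of Random Max Filters over Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\kappa_G$ be the limiting distortion of a max filter with Gaussian templates
over a finite group $G\le O(d)$. Tsoukanis recently found its order for the sign,
symmetric and dihedral groups. We prove lower bounds for every finite group. For
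$d,N\ge2$, the least value of $\kappa_G$ over groups of order at least $N$ is, up to
absolute constants, $\sqrt{\log N}$ if $N\le2^d$, $\sqrt d\,N^{1/d}$ if
$2^d<N\le2^dd!$, and $\sqrt d\,N^{1/\lfloor d/2\rfloor}$ if $N>2^dd!$. Reflection
groups achieve all three rates. In particular, $\kappa_G\ge c\sqrt{\log|G|}$ in every
dimension, and the least distortion jumps from order $d^{3/2}$ to order $d^{5/2}$ when
$N$ passes the order of the signed permutation group. The proof uses the slicing
theorem and, in the last range, Collins's form of Jordan's theorem.
\end{abstract}

\section{Introduction}

Signals, point clouds and graphs are often given only up to the action of a finite
group. Max filters~\cite{CIMP} provide stable invariant features for every such group,
and their templates are commonly drawn at random. For Gaussian templates, the
distortion is of order $\sqrt d$ for the sign group, $d^{3/2}$ for the symmetric group
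and $k$ for the dihedral group of order $2k$~\cite{T}. These are all reflection
groups, whose orbit spaces embed isometrically in $\R^d$, and the calculation depends
on this fact. We ask whether another group of the same size can have a smaller rate.
We show that it cannot, and we find the best rate for every dimension and every size.

\subsection*{Notation}

Let $G\le O(d)$ be finite. We write $[x]$ for the orbit of $x$, $|\cdot|$ for the
Euclidean norm, and
\[
d_G(x,y):=\min_{g\in G}|x-gy|,\qquad h_x(z):=\max_{g\in G}\inner{gx}{z}.
\]
For a $G$-invariant map $f$ into a Hilbert space, $a(f)$ and $b(f)$ are the infimum
and the supremum of $\|f(x)-f(y)\|/d_G(x,y)$ over $[x]\ne[y]$. The \emph{distortion}
is $\kappa(f):=b(f)/a(f)$, and it is $\infty$ if $a(f)=0$. The standard Gaussian
measure on any Euclidean space is $\gamma$, its density is $\phi$, and $\xi$ has law
$\gamma$. The letters $c,C$ denote positive absolute constants, which may change from
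line to line. The group of signed permutations of $\R^d$ is $B_d$, its subgroup with
an even number of sign changes is $D_d$, and $I_2(k)$ is the dihedral group of order
$2k$.

\subsection*{Class of Maps}

The \emph{max filter} with templates $A=(a_1,\dots,a_D)$ is
$f_A(x):=(h_x(a_j))_{j=1}^D$. We also use the map
\[
F_G\colon\R^d\to L^2(\gamma),\qquad F_G(x):=h_x,
\]
and we put $a_G:=a(F_G)$, $b_G:=b(F_G)$ and $\kappa_G:=b_G/a_G$. For i.i.d.\ standard
Gaussian templates, $\kappa(f_A)\to\kappa_G$ almost surely as $D\to\infty$
(Proposition~\ref{prop:limit}). So $\kappa_G$ agrees with the constant of~\cite{T}
when $G$ is a reflection group.

\subsection*{Main Results}

\noindent\textbf{1. The least distortion.}
For $d\ge2$ and $N\ge2$, define $\Psi(d,N)$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Range of $N$ & $\Psi(d,N)$ & Achieved, up to a constant, by\\
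\hline
$2\le N\le2^d$ & $\sqrt{\log N}$ & a sign group\\
$2^d<N\le2^dd!$ & $\sqrt d\,N^{1/d}$ & a product of groups $B_k$\\
$N>2^dd!$ & $\sqrt d\,N^{1/\lfloor d/2\rfloor}$ & a product of dihedral groups\\
\hline
\end{tabular}
\end{center}
Every finite $G\le O(d)$ with $|G|\ge N$ has $\kappa_G\ge c\,\Psi(d,N)$, and some
reflection group of order at least $N$ has $\kappa_G\le C\,\Psi(d,N)$
(Theorem~\ref{thm:main}). Thus reflection groups are optimal for Gaussian max filters,
up to an absolute constant. Notice that $\Psi$ jumps by a factor of order $d$ at
$N=|B_d|$. Every group larger than $B_d$ has distortion at least $c\,d^{5/2}$.

\smallskip
\noindent\textbf{2. A bound on the order of the group.}
The first two lower bounds come from the inequality
\[
|G|\ \le\ C^{\,b_G^2}\,(1/a_G)^{b_G^2-1},
\]
which holds for every finite $G$ and does not involve the dimension
(Theorem~\ref{thm:order}). Up to the value of $C$, it is an equality for each of the
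families $\{\pm1\}^d$, $S_d$, $B_d$, $D_d$ and $I_2(k)$.

\smallskip
\noindent\textbf{3. A finite number of templates.}
For any number of Gaussian templates, the lower bound on the distortion holds with
probability at least $1-p$, at the cost of a factor $c\,p^{3/2}$. For any fixed
templates, it holds after a suitable orthogonal transformation of the templates
(Proposition~\ref{prop:limit}). It does not hold for templates chosen to fit the group.

\subsection*{Relation to Prior Work}

The known bounds for arbitrary finite groups are upper bounds
\cite[Thm.~18]{CIMP},~\cite[Thm.~32]{MQ}. The second gives
$\kappa_G\le C|G|^{5/2}\log^{1/2}(e|G|)$, and these bounds are not believed to be
tight~\cite{CIMW}. Lower bounds are known for particular groups. The smallest
distortion over all templates is computed for reflection groups in~\cite{MP} and, as
$D\to\infty$, for real phase retrieval in~\cite{XXX}. Lower bounds for arbitrary
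Euclidean embeddings of several families of orbit spaces are given in~\cite{BDMQV}.
We know of no earlier lower bound that applies to every group and grows with its order.

The closest work is~\cite{T}. There $\kappa_G$ is expressed through the second moments
of a Gaussian vector conditioned on a Weyl chamber. We use the same matrix for the
Voronoi cells of an arbitrary group, which were used to study max filters
in~\cite{MQ}. The upper bounds in our table are short consequences of the estimates
in~\cite{T}. Our contribution is the matching lower bounds.

They rest on three published theorems. The first is the slicing theorem of Klartag and
Lehec~\cite{KL}. The second is the entropy jump inequality of Ball and
Nguyen~\cite{BN}, and we follow their idea of comparing it with an upper bound on the
jump. The third is the theorem of Collins~\cite{Col}. It depends on the classification
of finite simple groups, and we need it only when $N>2^dd!$.

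\subsection*{Organization}

\begin{itemize}
\item Section~\ref{sec:filters} relates $\kappa_G$ to Voronoi cells and to finitely
many templates, and states the theorems.
\item Section~\ref{sec:gauss} contains two lemmas on Gaussian vectors conditioned on
convex sets.
\item Section~\ref{sec:proofs} contains the proofs of Theorems~\ref{thm:order}
and~\ref{thm:main}.
\end{itemize}

\section{Random Max Filters over Finite Groups}\label{sec:filters}

\subsection{The Voronoi Chart}

We call $x$ \emph{generic} if its stabilizer is trivial. For such $x$ let
\[
V_x:=\{z\in\R^d:\ \inner{z}{x-gx}\ge0\ \text{for all }g\in G\}.
\]
This is a closed convex cone. The cones $gV_x$ cover $\R^d$, and their overlaps lie in
finitely many hyperplanes. Hence $\gamma(V_x)=1/|G|$, and for almost every $z$ there is
exactly one $g$ with $gz\in V_x$. We put $\Lambda_x(z):=gz$. Then $\Lambda_x(\xi)$ has
the law of $\xi$ conditioned on $V_x$. Let
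$M_x:=\EX[\Lambda_x(\xi)\Lambda_x(\xi)^\top]$.

\begin{lem}\label{lem:chart}
Let $G\le O(d)$ be finite. Then:
\begin{enumerate}[(a)]
\item $a_G^2I\preceq M_x\preceq b_G^2I$ for every generic $x$;
\item $b_G^2=\sup_x\lambda_{\max}(M_x)$, over generic $x$, and
$a_G\le1\le b_G\le\sqrt d$;
\item if $H$ is the restriction of $G$ to a nonzero invariant subspace, then
$a_H\ge a_G$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $|v|=1$. For small $t>0$ we have $d_G(x,x+tv)=t$. For almost every $z$ and all
sufficiently small $t$,
\begin{equation}\label{eq:derivative}
h_{x+tv}(z)-h_x(z)=t\inner{v}{\Lambda_x(z)}.
\end{equation}
The left side is always at most $t|z|$ in absolute value. By dominated convergence,
$\|h_{x+tv}-h_x\|_{L^2(\gamma)}^2/t^2\to v^\top M_xv$.

(b) A segment starting at a generic point contains finitely many points that are not
generic. We integrate the derivative given by~\eqref{eq:derivative} along it and use
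Minkowski's inequality. This gives
$\|h_x-h_y\|_{L^2(\gamma)}\le\sup_u\lambda_{\max}(M_u)^{1/2}|x-y|$ for generic $x$, and
then for all $x$ by continuity. Invariance and (a) give the formula for $b_G$. The
inequalities follow from $\tr M_x=d$.

(c) If $x$ lies in the subspace, then $h_x(z)$ depends only on the projection of $z$
onto it. Moreover, $d_G=d_H$ on the subspace.
\end{proof}

\subsection{The Limiting Distortion}

\begin{prop}\label{prop:limit}
Let $G\le O(d)$ be finite. In (a) and (b), let $a_1,a_2,\dots$ be i.i.d.\ $N(0,I_d)$.
\begin{enumerate}[(a)]
\item $\kappa_G<\infty$, and $\kappa(f_A)\to\kappa_G$ almost surely as $D\to\infty$.
\item For every $D\ge1$ and $p\in(0,1)$, we have $\kappa(f_A)\ge c\,p^{3/2}\kappa_G$
with probability at least $1-p$.
\item For any fixed templates $A$, we have
$\sup_{U\in O(d)}\kappa(f_{UA})\ge\kappa_G$, where $UA:=(Ua_1,\dots,Ua_D)$.
\end{enumerate}
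\end{prop}

\begin{proof}
For $[x]\ne[y]$ put $\psi_{x,y}(z):=(h_x(z)-h_y(z))^2/d_G(x,y)^2\le|z|^2$.

(a) These functions depend continuously on $(x,y)$ and form a semialgebraic family.
So they form a separable VC-subgraph class with an integrable envelope. By the uniform
strong law~\cite[Thms.~2.4.3 and~2.6.7]{VW}, $a(f_A)^2/D\to a_G^2$ and
$b(f_A)^2/D\to b_G^2$ almost surely. The limit $\kappa_G$ is finite
by~\cite[Thm.~32]{MQ}.

(b) Choose $x,y$ with $\EX\psi_{x,y}(\xi)\le2a_G^2$. By Markov's inequality,
$a(f_A)^2\le4Da_G^2/p$ with probability at least $1-p/2$. Next, choose a generic $u$
and a unit vector $v$ with $v^\top M_uv\ge b_G^2/2$, and let
$Y_j:=\inner{v}{\Lambda_u(a_j)}$. By~\eqref{eq:derivative},
$b(f_A)^2\ge\sum_jY_j^2$ almost surely. Each $Y_j$ is log-concave, so it satisfies
$\mathbb P(|Y_j|\le t\|Y_j\|_{L^2})\le Ct$~\cite[Thm.~8]{CW}. Hence
$\mathbb P(|Y_j|\le cp\,b_G)\le p/4$. By Markov's inequality, with probability at least
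$1-p/2$ this event occurs for at most $D/2$ indices. In that case
$b(f_A)^2\ge cDp^2b_G^2$.

(c) We may assume that some template is nonzero and that the supremum $K$ is finite.
Then $\sum_j\psi_{x,y}(Ua_j)\le K^2\sum_j\psi_{x',y'}(Ua_j)$ for all $U$ and any two
pairs. By homogeneity, the Haar average of the left side is
$d^{-1}\sum_j|a_j|^2\,\EX\psi_{x,y}(\xi)$. So
$\EX\psi_{x,y}(\xi)\le K^2\EX\psi_{x',y'}(\xi)$, and $\kappa_G\le K$.
\end{proof}

\subsection{The Least Distortion}

\begin{theor}\label{thm:order}
There is an absolute constant $C$ such that, for every $d$ and every finite
$G\le O(d)$,
\[
|G|\ \le\ C^{\,b_G^2}\,(1/a_G)^{b_G^2-1}.
\]
\end{theor}

\begin{theor}\label{thm:main}
Let $d\ge2$ and $N\ge2$, and let
\[
\Psi(d,N):=\begin{cases}
\sqrt{\log N}, & N\le2^d,\\
\sqrt d\,N^{1/d}, & 2^d<N\le2^dd!,\\
\sqrt d\,N^{1/\lfloor d/2\rfloor}, & N>2^dd!.
\end{cases}
\]
\begin{enumerate}[(a)]
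\item Every finite $G\le O(d)$ with $|G|\ge N$ satisfies $\kappa_G\ge c\,\Psi(d,N)$.
Moreover, $\kappa_G\ge c\sqrt{\log|G|}$ for every finite $G$.
\item There is a finite reflection group $G\le O(d)$ with $|G|\ge N$ and
$\kappa_G\le C\,\Psi(d,N)$.
\end{enumerate}
\end{theor}

\begin{rems}\leavevmode
\begin{enumerate}[(i)]
\item None of the three rates of~\cite{T} improves when the group is changed. A group
of order at least $2^n$, in any dimension, has $\kappa_G\ge c\sqrt n$. A subgroup of
$O(d)$ of order at least $d!$ has $\kappa_G\ge c\,d^{3/2}$. A subgroup of $O(2)$ of
order at least $2k$ has $\kappa_G\ge ck$.

\item Together with the upper bound of~\cite{MQ}, part (a) shows that $\kappa_G$ is
bounded on a family of finite groups if and only if their orders are bounded.

\item The reverse of Theorem~\ref{thm:order}, with $c$ in place of $C$, holds for the
families in~\cite[Thms.~2.5 and~2.6]{T}. For the sign group, $1/a_G\le2$. For $S_d$,
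$B_d$ and $D_d$ we have $1/a_G\le Cd$, $cd\le b_G^2\le d$ and $|G|\ge d!$. For
$I_2(k)$ we have $1/a_G\le Ck$ and $b_G^2\le2$. The last family shows that the
exponent $b_G^2-1$ cannot be lowered by any fixed amount.

\item Some restriction on the templates is needed. For the sign group the templates
$e_1,\dots,e_d$ have distortion $1$. By Proposition~\ref{prop:limit}(c), however, no
templates beat our bounds for all conjugates of a group at once.
\end{enumerate}
\end{rems}

\section{Two Lemmas on Conditioned Gaussians}\label{sec:gauss}

We write $\Ent$ for differential entropy. If a random vector $U\in\R^n$ has a density
and takes values in a closed set $K$, then Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
\Ent(U)\ \le\ \log\gamma(K)+\tfrac n2\log(2\pi)+\tfrac12\EX|U|^2.
\end{equation}
Equality holds when $U$ is $\xi$ conditioned on $K$. We also use the following known
results.
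\begin{enumerate}
\item[(F1)] If $Y$ is $\xi$ conditioned on a convex set of positive measure, then
$\Var u(Y)\le\EX|\nabla u(Y)|^2$ for smooth $u$~\cite{BL}. In particular
$\Cov(Y)\preceq I$. The same bound for the exponential tilts of $Y$ gives
$\EX e^{\inner{\theta}{Y-\EX Y}}\le e^{|\theta|^2/2}$.
\item[(F2)] If $Y\in\R^k$ has a log-concave density $p$, then
$0\le\Ent(Y)+\log\|p\|_\infty\le k$~\cite{BM}. By the slicing theorem~\cite{KL}, there
is an absolute constant $L\ge1$ with $\|p\|_\infty\le L^k(\det\Cov Y)^{-1/2}$.
\item[(F3)] Let $Y,Y'$ be i.i.d.\ and log-concave with covariance $S\succ0$. Suppose
that $Z:=S^{-1/2}Y$ satisfies $\varepsilon\Var u(Z)\le\EX|\nabla u(Z)|^2$ for all
smooth $u$, where $0<\varepsilon\le1$. Then, by~\cite[Thm.~1]{BN} and affine
invariance,
\[
\Ent\Bigl(\frac{Y+Y'}{\sqrt2}\Bigr)-\Ent(Y)\ \ge\
\frac\varepsilon8\Bigl(\tfrac12\log\det(2\pi eS)-\Ent(Y)\Bigr).
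\]
\end{enumerate}

\begin{lem}\label{lem:section}
Let $K\subseteq\R^n$ be closed and convex with $\gamma(K)>0$. Let $Y$ be $\xi$
conditioned on $K$, with mean $m$ and covariance $S\succeq\varepsilon I$, where
$\varepsilon>0$. Suppose that, for some $\rho\ge0$,
\[
\gamma(tK)\le e^{(t^2-1)\rho/2}\gamma(K)\qquad\text{for all }t>0.
\]
Then $\log(1/\gamma(K))\le5(\rho+|m|^2)/\varepsilon$.
\end{lem}

\begin{proof}
Put $\sigma:=\rho+|m|^2$. The hypothesis is an equality at $t=1$, so the logarithmic
derivatives of its two sides agree there. Since
$\gamma(tK)=t^n\int_K\phi(ty)\,dy$, we get $n-\EX|Y|^2=\rho$. Thus $\tr(I-S)=\sigma$.

Let $Y'$ be an independent copy of $Y$. The vector $U:=(Y+Y')/\sqrt2$ lies in
$\sqrt2K$, and $\EX|U|^2=\EX|Y|^2+|m|^2$. By~\eqref{eq:gibbs} and the hypothesis,
$\Ent(U)-\Ent(Y)\le\sigma/2$. By (F1), the assumption of (F3) holds with our
$\varepsilon$. Therefore
\[
\tfrac12\log\det(2\pi eS)-\Ent(Y)\le4\sigma/\varepsilon.
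\]
The equality case of~\eqref{eq:gibbs} reads
$\Ent(Y)=\log\gamma(K)+\frac n2\log(2\pi e)-\rho/2$. Hence
$\log(1/\gamma(K))\le4\sigma/\varepsilon-\frac12\log\det S$. Finally,
$\log(1/\lambda)\le(1-\lambda)/\varepsilon$ for $\varepsilon\le\lambda\le1$, so
$-\log\det S\le\sigma/\varepsilon$.
\end{proof}

For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and let $S_E$ be
the compression of a symmetric matrix $S$ to $E$.

\begin{lem}\label{lem:cone}
Let $V\subseteq\R^d$ be a closed convex cone with $\gamma(V)>0$. Let $X$ be $\xi$
conditioned on $V$, with mean $\mu$ and covariance $\Sigma$. Put
$M:=\Sigma+\mu\mu^\top$ and $s:=|\mu|^2$. Then:
\begin{enumerate}[(a)]
\item $\tr M=d$, and so $\tr(I-\Sigma)=s$;
\item $M\preceq e^{4s}\Sigma$, and $\det M_E\le e^{4s}\det\Sigma_E$ for every
subspace $E$;
\item $\gamma(V)\ge e^{-Cs}(\det\Sigma)^{1/2}$.
\end{enumerate}
\end{lem}

Part (c) is a tool, and we claim no novelty for it. It would follow directly from (F3)
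and the dimension-free bounds on the KLS constant announced in 2026 (see the
references in~\cite{KL2}). We derive it from (F1)--(F3) alone. Passing to an extremal
section is in the spirit of~\cite{BKM}.

\begin{proof}
(a) Since $V$ is a cone, $|X|$ and $|\xi|$ have the same law.

(b) We use the Hammersley--Chapman--Robbins argument. Let $t:=1/(1+s)$. Since
$\mu\in V$, we have $V+t\mu\subseteq V$. So the law of $X+t\mu$ has the density
$r(z):=\mathbf 1_{V+t\mu}(z)\,e^{t\inner{\mu}{z}-t^2s/2}$ with respect to the law of
$X$. By (F1),
\[
\EX r(X)^2=\EX r(X+t\mu)=\EX e^{t\inner{\mu}{X}+t^2s/2}\le e^{ts+t^2s}.
\]
Here $ts+t^2s=t^2s(s+2)\le1$, so $\Var r(X)\le2t^2s(s+2)$. The covariance of
$\inner{\theta}{X}$ and $r(X)$ is $t\inner{\theta}{\mu}$. By Cauchy--Schwarz,
\[
\mu\mu^\top\preceq2s(s+2)\Sigma\preceq(e^{4s}-1)\Sigma.
\]
This inequality passes to every compression, and both claims follow because
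$\mu\mu^\top$ has rank at most one.

(c) For a subspace $E$ and $y\in E$, let $K_y:=\{z\in E^\perp:y+z\in V\}$. The density
of $P_EX$ is
\begin{equation}\label{eq:marginal}
p_E(y)=\phi(y)\,\gamma(K_y)/\gamma(V),
\end{equation}
with $p_{\{0\}}=1$. It is log-concave and upper semicontinuous, and it vanishes at
infinity. So it has a maximum, which equals $\|p_E\|_\infty$.

First we choose $E$. Let $E_0$ be spanned by the eigenvectors of $\Sigma$ with
eigenvalue less than $1/2$. By (a) and (F1), $k_0:=\dim E_0\le2s$ and
$\Delta:=(\det\Sigma_{E_0})^{-1/2}\le(\det\Sigma)^{-1/2}$. If $E\supseteq E_0$ has
dimension $k$, then $\det\Sigma_E\ge2^{-k}\det\Sigma_{E_0}$. Put $L_1:=\sqrt2L$. By
(F2), and since Gaussians maximize entropy for a given covariance,
\begin{equation}\label{eq:sup}
\|p_E\|_\infty\le L_1^k\Delta,\qquad
\|p_{E_0}\|_\infty\ge(2\pi e)^{-k_0/2}\Delta.
\end{equation}
Starting from $E_0$, we add one dimension at a time, as long as this can be done so
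that $\|p_E\|_\infty$ grows by a factor of at least $eL_1$. Let $E$ be the final
subspace and $k:=\dim E$. By~\eqref{eq:sup},
$e^{k-k_0}\le(L_1\sqrt{2\pi e})^{k_0}$, and therefore $k\le Cs$. If $E=\R^d$, then
$1/\gamma(V)=(2\pi)^{k/2}\|p_E\|_\infty$, and~\eqref{eq:sup} proves (c). So we assume
$E\ne\R^d$.

Let $x$ maximize $p_E$, and put $K:=K_x$. Let $Y$ be the standard Gaussian vector of
$E^\perp$ conditioned on $K$, and let $m:=\EX Y$. We check the hypotheses of
Lemma~\ref{lem:section}. Since $K_{tx}=tK$ and $p_E(tx)\le p_E(x)$, the dilation bound
holds with $\rho=|x|^2$. For a unit vector $v\in E^\perp$, the density of
$\inner{Y}{v}$ is $u\mapsto p_{E+\R v}(x+uv)/p_E(x)$. It is at most $eL_1$, by the
choice of $E$. A density bounded by $\beta$ has variance at least $1/(12\beta^2)$, so
$\Cov(Y)\succeq cI$. Hence
\begin{equation}\label{eq:K}
\log(1/\gamma(K))\le C(|x|^2+|m|^2).
\end{equation}

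Next we bound the right side. For $p_E(y)>0$, let $w(y)$ be the conditional mean of
$X$ on the fiber $y+E^\perp$, so that $w(x)=x+m$. Let $f$ be the density of $X$. For
all $u,u',\theta\in\R^d$,
\[
f\Bigl(\frac{u+u'}2\Bigr)\ \ge\ \sqrt{f(u)f(u')}\,e^{|u-u'|^2/8}
\ \ge\ \sqrt{f(u)f(u')}\,e^{\inner{\theta}{u-u'}/2-|\theta|^2/2}.
\]
We apply the Pr\'ekopa--Leindler inequality to the fibers over $x$, $y$ and $(x+y)/2$,
and then Jensen's inequality on the first two fibers. This gives
\[
p_E(x)\ \ge\ p_E\Bigl(\frac{x+y}2\Bigr)\ \ge\
\sqrt{p_E(x)p_E(y)}\;e^{\inner{\theta}{w(x)-w(y)}/2-|\theta|^2/2}.
\]
Taking $\theta=(w(x)-w(y))/2$, we obtain $|w(x)-w(y)|^2\le4\log(p_E(x)/p_E(y))$. Now
we average over $y=P_EX$. By Jensen's inequality and (F2),
\[
|w(x)-\mu|^2\le4\bigl(\log\|p_E\|_\infty+\Ent(P_EX)\bigr)\le4k.
\]
Thus $|x|^2+|m|^2\le2s+8k\le Cs$. Finally,
by~\eqref{eq:marginal},~\eqref{eq:sup} and~\eqref{eq:K},
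\[
\log\frac1{\gamma(V)}=\log p_E(x)+\frac k2\log(2\pi)+\frac{|x|^2}2
+\log\frac1{\gamma(K)}\ \le\ \log\Delta+Cs.\qedhere
\]
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
We write $a:=a_G$ and $b:=b_G$. Fix a generic $x$, and apply Lemma~\ref{lem:cone} to
$V_x$. Then $M=M_x$, and $s\le\lambda_{\max}(M)\le b^2$. Since $\gamma(V_x)=1/|G|$,
parts (b) and (c) give
\[
\log|G|\ \le\ -\tfrac12\log\det M+Cb^2.
\]
Let $\lambda_1\ge\dots\ge\lambda_d\ge a^2$ be the eigenvalues of $M$. Notice that
$\lambda_i\le1$ for $i\ge2$, because $M=\Sigma+\mu\mu^\top$ and $\Sigma\preceq I$.
Since $\tr M=d$, we have $\lambda_1\ge1$ and
\[
\sum_{i\ge2}(1-\lambda_i)=\lambda_1-1\le b^2-1.
\]
For $a^2\le\lambda\le1$,
\[
\log\tfrac1\lambda=(1-\lambda)\log\tfrac1\lambda+\lambda\log\tfrac1\lambda
\le(1-\lambda)\bigl(2\log\tfrac1a+1\bigr).
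\]
Therefore $-\frac12\log\det M\le(b^2-1)(\log\frac1a+\frac12)$, which proves the
theorem.
\end{proof}

\subsection{Groups Larger than $B_d$}

The exponent in Theorem~\ref{thm:order} can be close to $d$. We show that, when
$|G|>2^dd!$, the exponent $\lfloor d/2\rfloor$ suffices.

\begin{lem}\label{lem:planes}
Let $H\le O(\ell)$ be finite.
\begin{enumerate}[(a)]
\item If an element of $H$ preserves a plane and rotates it by $2\pi/z$, where $z\ge3$
is an integer, then $z\le\pi\sqrt\ell/a_H$.
\item If $\ell=2n$ and $H$ permutes $n$ mutually orthogonal planes, then
$|H|\le(C_1/a_H)^n$, for an absolute constant $C_1\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $x,v$ be an orthonormal basis of the plane. For small $t>0$ we have
$d_H(x,x+tv)=t$. The right derivative of $t\mapsto h_{x+tv}(\xi)$ at $0$ is
$\inner{v}{\eta}$, for some $\eta\in[\xi]$ that maximizes $\inner{x}{\cdot}$ on
$[\xi]$. By maximality, the projection of $\eta$ onto the plane lies in the sector of
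half-angle $\pi/z$ around $x$. Hence $|\inner{v}{\eta}|\le\pi|\xi|/z$, and dominated
convergence gives $a_H\le\pi\sqrt\ell/z$.

(b) Consider the vectors $x=x_1+\dots+x_n$, where $x_i$ is a unit vector in the $i$-th
plane. They form an $H$-invariant torus that spans $\R^{2n}$. Since the torus is
connected and real analytic, each proper subspace meets it in a null set. So we may
choose $x$ generic. For $t_i\ge0$ and $g\in H$,
\[
\Bigl\langle\sum_it_ix_i,\,gx\Bigr\rangle\le\sum_it_i
=\Bigl\langle\sum_it_ix_i,\,x\Bigr\rangle.
\]
Thus $V_x$ contains the unit cube spanned by $x_1,\dots,x_n$. Let $W$ be uniform on
this cube, and let $E$ be the orthogonal complement of its span. Let $X$ be $\xi$
conditioned on $V_x$, independent of $W$. Then $U:=X+W$ lies in $V_x$ and
$\EX|U|^2\le6n$. By~\eqref{eq:gibbs},
\[
\Ent(U)\le-\log|H|+Cn.
\]
On the other hand, $P_EU=P_EX$. Conditioning reduces entropy, so
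\[
\Ent(U)\ \ge\ \Ent(P_EX)+\Ent(P_{E^\perp}U\mid X)=\Ent(P_EX),
\]
because $W$ has entropy $0$ in $E^\perp$. We have $\dim E=n$, $M_x\succeq a_H^2I$ and
$s\le2n$. By (F2) and Lemma~\ref{lem:cone}(b),
\[
\Ent(P_EX)\ \ge\ \tfrac12\log\det\Sigma_E-n\log L\ \ge\ n\log a_H-Cn.
\]
Comparing the two bounds on $\Ent(U)$ proves (b).
\end{proof}

Collins~\cite{Col} proved that, for $m\ge71$, every finite subgroup of
$GL_m(\mathbb C)$ has an abelian normal subgroup of index at most $(m+1)!$. With
Jordan's theorem for $m\le70$, this gives index at most $J\,(m+1)!$ for all $m$, where
$J$ is an absolute constant.

\begin{prop}\label{prop:large}
Let $d\ge2$ and $q:=\lfloor d/2\rfloor$. If $G\le O(d)$ is finite and $|G|>2^dd!$,
then $|G|\le(C/a_G)^q$.
\end{prop}

\begin{proof}
Put $T:=1/a_G\ge1$. We decompose $\R^d$ into orthogonal irreducible invariant
subspaces. Then $|G|$ is at most the product of the orders of the restrictions of $G$.
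Let $H\le O(\ell)$ be one of them. By Lemma~\ref{lem:chart}(c), $1/a_H\le T$.

We first reduce to a primitive block, in the standard way. Choose an orthogonal
decomposition of $\R^\ell$ into nonzero subspaces permuted by $H$, with the largest
possible number $n$ of blocks. By irreducibility the blocks are permuted transitively,
so they have a common dimension $m$, and $\ell=mn$. Let $P\le O(m)$ be the group
induced on one block by its stabilizer. Then $|H|\le|P|^nn!$. Moreover, $P$ preserves
no nontrivial orthogonal decomposition of this block. Otherwise its translates under
$H$ would give a larger $n$.

Let $Z$ be an abelian normal subgroup of $P$ of index at most $J(m+1)!$, and let
$z:=|Z|$. The real isotypic components of $Z$ are orthogonal and are permuted by $P$,
so there is only one. Hence $Z$ acts faithfully on a real irreducible subspace, which
is a line or a plane. If $z\ge3$, it is a plane. In that case $m$ is even and some
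element of $Z$ rotates this plane by $2\pi/z$. By Lemma~\ref{lem:planes}(a),
$z\le\pi\sqrt d\,T$, and this is also true if $z\le2$. Using
Lemma~\ref{lem:planes}(b) when $m=2$, we obtain
\begin{equation}\label{eq:cases}
|H|\ \le\ \begin{cases}
2^\ell\ell!, & m=1,\\
(C_1T)^n, & m=2,\\
(48Jd)^n, & m=3,\\
\bigl(\pi Jd^{3/2}(m+1)!\,T\bigr)^n, & m\ge4.
\end{cases}
\end{equation}
In each case the exponent of $T$ is an integer at most $\ell/2$. So, if $d$ is bounded
by an absolute constant, then $|G|\le CT^q$. We may therefore assume that $d$ is large.

Put $R:=\max\{d/2,\sqrt{C_1T}\}$. We claim that, if $m\ge2$, then
\begin{equation}\label{eq:R}
|H|\le R^{2t}(d/2)^{\ell-2t}\qquad\text{for some integer }0\le t\le\ell/2.
\end{equation}
For $m=2$ we take $t=n$. For $m=3$ we take $t=0$, since $48Jd\le(d/2)^3$. For $m\ge4$
let $u_m:=(m+1)!/(d/2)^{m-2}$. The ratio $u_{m+1}/u_m$ increases with $m$, so
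$u_m\le\max\{u_4,u_d\}$ for $4\le m\le d$. Here $u_4=480/d^2$, and $u_d$ is
exponentially small by Stirling's formula. Thus $\pi Jd^{3/2}u_m\le1$ for large $d$.
Since $T\le R^2$, \eqref{eq:cases} gives~\eqref{eq:R} with $t=n$.

Let $d'$ be the total dimension of the irreducible subspaces with $m\ge2$. Multiplying
the bounds, we get an integer $0\le t\le d'/2$ with
\begin{equation}\label{eq:product}
|G|\ \le\ 2^{d-d'}(d-d')!\;R^{2t}(d/2)^{d'-2t}.
\end{equation}
The geometric mean of the largest $d'$ numbers in $\{1,\dots,d\}$ is at least
$(d!)^{1/d}\ge d/e$. Hence $d!/(d-d')!\ge(d/e)^{d'}$. If $R=d/2$,
then~\eqref{eq:product} gives $|G|\le2^dd!$, contrary to our assumption. So
$R^2=C_1T$. Since $t\le q$ and $R\ge d/2$, we conclude that
\[
|G|\ \le\ 4^dR^{2t}(d/2)^{d-2t}\ \le\ 4^d\,d\,R^{2q}\ \le\ (CT)^q,
\]
where the last step uses $d\le3q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

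\begin{proof}
(a) Let $\beta:=b_G^2\in[1,d]$. Since $a_G\le1$, Theorem~\ref{thm:order} gives
\begin{equation}\label{eq:tradeoff}
1/a_G\ge c\,N^{1/\beta},\qquad\kappa_G\ge c\sqrt\beta\,N^{1/\beta}.
\end{equation}
The function $\beta\mapsto\sqrt\beta\,N^{1/\beta}$ decreases on $(0,2\log N]$ and
increases afterwards. Its minimum is $\sqrt{2e\log N}$. So
$\kappa_G\ge c\sqrt{\log N}$ for every $N\le|G|$. If $N>2^d$, then $d\le2\log N$, and
the minimum over $[1,d]$ is taken at $\beta=d$. This gives
$\kappa_G\ge c\sqrt d\,N^{1/d}$.

Now let $N>2^dd!$ and $q:=\lfloor d/2\rfloor$. If $\beta\ge q/2$, then
Proposition~\ref{prop:large} gives $\kappa_G=\sqrt\beta/a_G\ge c\sqrt d\,N^{1/q}$. If
$\beta<q/2$, then~\eqref{eq:tradeoff} gives $\kappa_G\ge cN^{2/q}$. This suffices,
because $N^{1/q}\ge N^{1/d}\ge2d/e$.

(b) For a reflection group, let $M_G$ and $\Sigma_G$ be the second-moment and
covariance matrices of $\xi$ conditioned on a chamber. By~\cite[Thm.~2.4]{T},
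$\kappa_G^2=\lambda_{\max}(M_G)/\lambda_{\min}(M_G)$. If $G$ is a product of
reflection groups $G_i$ acting on orthogonal summands, then
$M_G\succeq\Sigma_G=\bigoplus_i\Sigma_{G_i}$ and $\tr M_G=d$. Hence
\begin{equation}\label{eq:upper}
\kappa_G^2\le d\big/\min_i\lambda_{\min}(\Sigma_{G_i}).
\end{equation}

Let $N\le2^d$ and $r:=\lceil\log_2N\rceil$. Let $G$ change the signs of the first $r$
coordinates. Then $|G|\ge N$, and
$M_G=\bigl((1-\frac2\pi)I_r+\frac2\pi\mathbf 1\mathbf 1^\top\bigr)\oplus I_{d-r}$. Its
eigenvalues lie in $[1-\frac2\pi,r]$, so $\kappa_G^2\le3r\le C\log N$.

Next let $2^d<N\le2^dd!$ and $k:=\min\{d,\lceil eN^{1/d}\rceil\}$. We split $d$ into
$u:=\lceil d/k\rceil\le2d/k$ positive integers $k_i\le k$, and we put
$G:=\prod_iB_{k_i}$. If $k=d$, then $G=B_d$ has order at least $N$. If $k<d$, the
convexity of $t\log t$ gives
\[
|G|\ \ge\ \prod_i(2k_i/e)^{k_i}\ \ge\ \bigl(2d/(eu)\bigr)^d\ \ge\ (k/e)^d\ \ge\ N.
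\]
The bound on order statistics in~\cite[Lem.~3.1 and Sec.~4.1]{T} is
$\lambda_{\min}(\Sigma_{B_j})\ge\pi/(8(j+1)(j+2))$. By~\eqref{eq:upper},
$\kappa_G\le C\sqrt d\,k\le C\sqrt d\,N^{1/d}$.

Finally, let $N>2^dd!$ and $k:=\lceil N^{1/q}\rceil\ge2$. Let $G:=I_2(k)^q$, acting
trivially on the remaining line if $d$ is odd. Then $|G|=(2k)^q\ge N$.
By~\cite[Thm.~2.5(b)]{T},
\[
\lambda_{\min}(M_{I_2(k)})=1-\frac{\sin(\pi/k)}{\pi/k}\ge\frac c{k^2}.
\]
Lemma~\ref{lem:cone}(b), with $s\le2$, gives
$\Sigma_{I_2(k)}\succeq e^{-8}M_{I_2(k)}$. So~\eqref{eq:upper} gives
$\kappa_G\le C\sqrt d\,k\le C\sqrt d\,N^{1/q}$.
\end{proof}

\end{document}
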